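# The hyperbolic bound for distributed matrix multiplication: monomials versus polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate polynomial codes distribute the product of two matrices over $\mathbb F_q$, cut into $m$ and $n$ blocks, among $q^\ell$ workers. Their footprint, which measures straggler tolerance, is at most a number $\xi$ determined by hyperbolic codes. We ask whether this bound can be reached.

Over $\mathbb F_2$, suppose that $m,n$ are exponential in $\ell$ and $mn=2^{(R+o(1))\ell}$ with $R<1$. Then the best footprint obtainable with monomials is $\xi\,\ell^{-\kappa+o(1)}$ for an explicit $\kappa>0$. In contrast, arbitrary binary polynomials reach $\xi$ exactly whenever $m,n\ge \ell^{24\ln\ell}$ and $mn\le2^\ell$. In particular, a binary Reed–Muller code whose dimension is such a product $mn$ is the Schur product of codes of dimensions $m$ and $n$. The method is probabilistic, and it also gives results for other small fields and for algebraic geometry codes.

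## 1 Introduction

### 1.1 Statement of the problem

A master node wants to compute a matrix product $AB$ using many workers, some of which (the stragglers) never answer. It cuts $A$ into row blocks $A_1,\dots,A_m$ and $B$ into column blocks $B_1,\dots,B_n$, and chooses functions $f_i,g_j$ on the set of workers. Worker $P$ receives $\sum_iA_if_i(P)$ and $\sum_jB_jg_j(P)$ and returns their product,
$$\sum_{i,j}A_iB_j\,(f_ig_j)(P).$$
If the functions $f_ig_j$ are linearly independent and span a code of minimum distance $F$, all the blocks $A_iB_j$ can be recovered despite any $F-1$ stragglers.

Thus a good erasure code is useful here only if it *splits*, meaning that it has a basis of the form $\{f_ig_j\}$. Reed–Solomon codes split by division of exponents with remainder. We ask whether Reed–Muller and hyperbolic codes split as well.

### 1.2 State of the art and our solution

The Reed–Solomon scheme is due to Yu, Maddah-Ali and Avestimehr [3] and allows at most $q$ workers. Fidalgo-Díaz and Martínez-Peñas [1] obtain $q^\ell$ workers from monomials in $\ell$ variables. They bound the footprint by a number $\xi$, coming from the hyperbolic code of largest distance with dimension at least $mn$. For $q=2$ they give disjoint sets of variables to $A$ and $B$. This *separation of variables* meets $\xi$ in many entries of their tables for $\ell=10,20$.

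On a curve of genus $\mathfrak g$, the corresponding target is the recovery threshold $mn+\mathfrak g$ [2]. Li, Li and Xing [4] obtain $mn+2\mathfrak g$ in general, and $mn+\mathfrak g$ when $m$ or $n$ is a pole number. Zhu and Zhao [5] reach the target on specially designed curves.

Our results are the following.

1. Let $q=2$, let $m,n$ be exponential in $\ell$, and let $mn=2^{(R+o(1))\ell}$ with $R<1$. Monomials miss $\xi$ by a power of $\ell$. We determine the exponent and show that separation of variables achieves it (Theorem 4 and Corollary 6).
2. For $q=2$, arbitrary polynomials attain $\xi$ exactly if $m,n\ge\ell^{24\ln\ell}$ and $mn\le2^\ell$ (Theorem 11).
3. For fixed $q$ and $\theta>0$, and large $\ell$, they attain at least $\xi/q^2$ if $m,n\ge q^{\theta\ell}$ and $mn\le q^{(1-\theta)\ell}$ (Theorem 13).
4. Every curve with enough rational points allows the threshold $mn+\mathfrak g$, provided that $2\le m\le n$, $mn\ge6\mathfrak g$ and $m\ge2400\ln(mn)$ (Theorem 14).

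The last three follow from one splitting criterion, Theorem 9. Its closest precedent is Randriambololona's theorem [6], following [7], that the product of two random codes has the expected dimension. There the factors are unconstrained, whereas our products must lie in a prescribed code. Nenashev [8] proves a related maximal rank statement in which one factor consists of all forms of a given degree.

Our existence proofs are not explicit and need large parameters. Optimality always refers to the footprint, or to the designed distance on a given curve. We do not claim optimality among all linear codes.

## 2 Preliminaries. The hyperbolic bound

Let $\mathcal R=\mathbb F_q[x_1,\dots,x_\ell]/(x_i^q-x_i)_i$. We write its elements with exponents in $\mathbb N_{<q}^\ell$ and fix a monomial order. For a nonzero subspace $\mathcal V\subseteq\mathcal R$, the **footprint** $\operatorname{FB}(\mathcal V)$ is the minimum of $\prod_i(q-a_i)$ over the leading exponents $\mathbf a$ of its nonzero elements. Each such element is nonzero at no fewer than $\operatorname{FB}(\mathcal V)$ points of $\mathbb F_q^\ell$ [14].

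**Problem 1.** Given $m\le n$ with $mn\le q^\ell$, find $f_1,\dots,f_m,g_1,\dots,g_n\in\mathcal R$ such that

1. the $mn$ products $f_ig_j$ are linearly independent, and
2. the footprint $F$ of their span is as large as possible.

A choice satisfying item 1 is a *solution*. Its recovery threshold, the number of answers that always suffices, is at most $q^\ell-F+1$. The problem posed in [1] is the case of *monomial* solutions. Put
$$\operatorname{Hyp}(F)=\Big\{\mathbf a\in\mathbb N_{<q}^\ell:\prod_i(q-a_i)\ge F\Big\},\qquad \xi=\max\{F:|\operatorname{Hyp}(F)|\ge mn\}.$$

**Proposition 2** ([1] for monomials). *Every solution has footprint at most $\xi$.*

*Proof.* If the footprint is $F$, the span has $mn$ distinct leading exponents, all in $\operatorname{Hyp}(F)$. ∎

For $q=2$, the set $\operatorname{Hyp}(2^{\ell-d})$ consists of the vectors of Hamming weight $|\mathbf a|\le d$, and it defines the Reed–Muller code $\operatorname{RM}(d,\ell)$. A monomial solution of footprint at least $2^{\ell-d}$ is a pair $D_A,D_B\subseteq\{0,1\}^\ell$ whose unions $\mathbf a\vee\mathbf b$ are distinct and have weight at most $d$. Its footprint equals its true minimum distance, since a monomial of degree $d$ is nonzero at exactly $2^{\ell-d}$ points.

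**Notation.** Entropy $H$ and binary entropy $h$ use natural logarithms. We use the standard estimates
$$e^{\ell h(v/\ell)}/\sqrt{2\ell}\le\binom\ell v\le e^{\ell h(v/\ell)}.\tag{1}$$

## 3 Monomial solutions over $\mathbb F_2$

### 3.1 A bound on the recovery threshold

Let $D_A,D_B$ be a monomial solution whose unions have weight at most $d$. Take independent uniform $\mathbf a\in D_A$ and $\mathbf b\in D_B$, and set
$$\mathbf u=\mathbf a\vee\mathbf b,\qquad \sigma=d-\mathbb E|\mathbf u|\ge0.$$
We reveal $\mathbf a$ and $\mathbf b$ in opposite orders, as in the sum identity of [13]. Define
$$\alpha_i=\Pr[a_i=1\mid a_1,\dots,a_{i-1}],\qquad\beta_i=\Pr[b_i=1\mid b_{i+1},\dots,b_\ell],$$
and put $s_i=\mathbb E\min(\alpha_i,1-\alpha_i)$ and $t_i=\mathbb E\min(\beta_i,1-\beta_i)$. A sequential coupling, in the style of Marton [12], limits how much information both vectors can carry in the same coordinates.

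**Lemma 3.** $\sum_is_it_i\le\sigma$.

*Proof.* Let $\omega_1,\dots,\omega_\ell$ be independent and uniform in $[0,1]$. Generate a copy $\tilde{\mathbf a}$ of $\mathbf a$ from left to right, with $\tilde a_i=1$ when $\omega_i<\alpha_i$. Generate a copy $\tilde{\mathbf b}$ of $\mathbf b$ from right to left, with $\tilde b_i=1$ when $\omega_i>1-\beta_i$.

Here $\alpha_i$ depends only on $\omega_{<i}$ and $\beta_i$ only on $\omega_{>i}$, so $\alpha_i,\beta_i,\omega_i$ are independent. Therefore
$$d\ge\mathbb E|\tilde{\mathbf a}\vee\tilde{\mathbf b}|=\sum_i\mathbb E\min(1,\alpha_i+\beta_i).$$
Subtracting $\mathbb E|\mathbf u|=\sum_i\mathbb E(\alpha_i+\beta_i-\alpha_i\beta_i)$ gives
$$\sigma\ge\sum_i\mathbb E\min\big(\alpha_i\beta_i,(1-\alpha_i)(1-\beta_i)\big)\ge\sum_is_it_i.\qquad∎$$

**Theorem 4.** *For every $\theta>0$ there is a constant $C$ with the following property. If a binary monomial solution has $m,n\ge2^{\theta\ell}$ and footprint at least $2^{\ell-d}$, where $d=(\frac12-\eta)\ell$ is an integer and $\eta>0$, then*
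$$mn\le C\,\frac{\ln\ell}{\eta^3\sqrt\ell}\binom\ell d.$$

*Proof.* Implied constants depend only on $\theta$, and we may take $\ell$ large. Put
$$\delta=d/\ell,\qquad\lambda=h'(\delta)\ge4\eta,\qquad\Gamma=\ell h(\delta)-\ln(mn).$$
Since the unions are distinct,
$$\ln(mn)=H(\mathbf u)\le\ell h(\delta-\sigma/\ell)\le\ell h(\delta)-\lambda\sigma.$$
So $\delta$ is bounded away from $0$, and $\lambda\sigma\le\Gamma$.

If $\Gamma>\ln\ell$, the theorem follows from (1). If $\eta<\ell^{-1/4}$, it follows from $mn\le\sum_{v\le d}\binom\ell v\le\binom\ell d/(2\eta)$. We may therefore assume $\Gamma\le\ln\ell$ and $\sigma\le\ell^{1/4}\ln\ell$.

*Step 1: the variables are almost separated.* Let $I=\{i:s_i\ge t_i\}$ and let $J$ be its complement. Write $\mathbf a_J$ for the restriction of $\mathbf a$ to $J$, and define
$$k=\mathbb E|\mathbf a_J|+\mathbb E|\mathbf b_I|,\qquad p_i=\max(s_i,t_i),\qquad e_i=\min(s_i,t_i).$$
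For $i\in I$ we have $\mathbb Ea_i\ge p_i$ and $p_i\le\frac12$, so $\mathbb Eu_i\ge p_i+\frac12\mathbb Eb_i$. The symmetric inequality holds on $J$. Summing gives $\sum p_i\le d-k/2$.

By the chain rule and concavity, $\ln m\le\sum h(s_i)$ and $\ln n\le\sum h(t_i)$. Since $h''\le-4$, we also have $h(p)\le h(\delta)+\lambda(p-\delta)-2(p-\delta)^2$. With $Q=\sum(p_i-\delta)^2$ and $S=\sum h(e_i)$, these inequalities give
$$\lambda k/2+2Q\le\Gamma+S.\tag{2}$$

Choose $\varepsilon=\varepsilon(\theta)>0$ with $\varepsilon\le\delta/2$ and $h(\varepsilon)\le\delta^2/4$. If $p_i<\varepsilon$, then $h(e_i)\le(p_i-\delta)^2$. Over the remaining indices, Lemma 3 gives $\sum e_i\le\sigma/\varepsilon$. Using $h(x)\le x\ln\ell+1/\ell$ for those indices, we get
$$S\le Q+1+(\sigma/\varepsilon)\ln\ell.$$
Together with (2), this yields
$$\lambda k+S=O\big((1+\sigma)\ln\ell\big).\tag{3}$$
In particular $S=o(\ell)$. As $\ln m\le|I|\ln2+S$ and $\ln n\le|J|\ln2+S$, both $I$ and $J$ have size $\Omega(\ell)$.

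*Step 2: two weights are concentrated.* Let $d_A=\max_{D_A}|\mathbf a_I|$ and $d_B=\max_{D_B}|\mathbf b_J|$. Then $d_A+d_B\le d$. From $d-\sigma\le\mathbb E|\mathbf a_I|+d_B+k$ we obtain $\mathbb E(d_A-|\mathbf a_I|)\le\sigma+k$. Hence
$$\mathbb E\big||\mathbf u_I|-d_A\big|\le\sigma+2k,\qquad\mathbb E\big||\mathbf u|-d\big|=\sigma.$$
An integer random variable at mean distance $w$ from a fixed integer has entropy at most $\ln(1+w)+O(1)$, by comparison with a two-sided geometric distribution.

Every probability of a binomial distribution with parameters $(|I|,\delta)$ or $(|J|,\delta)$ is $O(\ell^{-1/2})$. Thus, for all $v,v'$,
$$\binom{|I|}{v}\binom{|J|}{v'}=O(1/\ell)\,e^{\ell h(\delta)-\lambda(d-v-v')}.$$
Conditioning $\mathbf u$ on $|\mathbf u|$ and $|\mathbf u_I|$ now gives
$$H(\mathbf u)\le\ell h(\delta)-\lambda\sigma-\ln\ell+\ln(1+\sigma)+\ln(1+\sigma+k)+O(1).$$
By (3),
$$mn=O\Big((1+\sigma)^2e^{-4\eta\sigma}\,\frac{\ln\ell}{\eta\ell}\,e^{\ell h(\delta)}\Big).$$
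Finally, use $(1+\sigma)^2e^{-4\eta\sigma}=O(\eta^{-2})$ and (1). ∎

### 3.2 Separation of variables

**Construction 5** ([1]). Write $\ell=\ell_1+\ell_2$. Choose $D_A$ among the vectors of weight at most $d_1$ supported on the first $\ell_1$ coordinates. Choose $D_B$ among those of weight at most $d_2$ supported on the remaining coordinates. The footprint is at least $2^{\ell-d_1-d_2}$.

**Corollary 6.** *Fix $\theta>0$ and $0<\delta<\frac12$. Let $\ell\to\infty$, with $m,n\ge2^{\theta\ell}$ and $\ln(mn)/\ell\to h(\delta)$. The largest footprint of a binary monomial solution is*
$$\xi\,\ell^{-\kappa+o(1)},\qquad\kappa=\frac1{2\log_2\frac{1-\delta}\delta},$$
*and Construction 5 achieves this exponent.*

*Proof.* Write $\xi=2^{\ell-d_0}$, $\delta_0=d_0/\ell$ and $\lambda_0=h'(\delta_0)$. Then $\delta_0\to\delta$ and
$$mn=\Theta\Big(\binom\ell{d_0}\Big)=\Theta\big(e^{\ell h(\delta_0)}/\sqrt\ell\big).$$
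Take $\ell_1=\lfloor\ell\ln m/\ln(mn)\rfloor$, and take $d_1,d_2$ minimal with $\binom{\ell_1}{d_1}\ge m$ and $\binom{\ell_2}{d_2}\ge n$. Then $d_i=\delta_0\ell_i+O(\ln\ell)$. Stirling's formula gives
$$\ln m=\ell_1h(\delta_0)+\lambda_0(d_1-\delta_0\ell_1)-\tfrac12\ln\ell+O(1),$$
and likewise for $n$. Adding the two identities, we get $d_1+d_2=d_0+\ln\ell/(2\lambda_0)+O(1)$.

An optimal monomial solution therefore has footprint $2^{\ell-d}$ with $d_0\le d\le d_0+O(\ln\ell)$. Theorem 4 and the inequality $\binom\ell d\le e^{\lambda_0(d-d_0)}\binom\ell{d_0}$ give
$$d\ge d_0+\frac{\ln\ell-2\ln\ln\ell}{2\lambda_0}-O(1).\qquad∎$$

Closer to $d=\ell/2$ the loss is larger. Take $d_0=\lfloor\ell/2-\ell^{6/7}\rfloor$ and $m=n=\lfloor\binom\ell{d_0}^{1/2}\rfloor$. For $d=d_0+\lceil\ell^{1/7}\rceil$ we have $\binom\ell d=O(mn)$, so the bound in Theorem 4 is $o(mn)$. For large $\ell$, every monomial solution then has footprint below $2^{-\ell^{1/7}}\xi$.

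## 4 Polynomial solutions

### 4.1 A splitting criterion

Consider a bilinear map $\mathcal E\times\mathcal F\to\mathcal H$ of finite-dimensional $\mathbb F_q$-spaces, written as a product. For subspaces, $\mathcal E'\mathcal F'$ denotes the span of their products.

**Definition 7.** Let $L_A,L_B\ge1$. The map is **$(L_A,L_B)$-robust** if, after extending scalars to $\overline{\mathbb F}_q$, all subspaces $\mathcal E'\subseteq\mathcal E$ and $\mathcal F'\subseteq\mathcal F$ satisfy
$$\operatorname{codim}(\mathcal E'\mathcal F')\le L_A\operatorname{codim}\mathcal E'+L_B\operatorname{codim}\mathcal F'.$$

The next proof uses tangent spaces and Bézout's theorem as in the comparison of tensor ranks in [9, 10]. To cover $q=2$, we count zeros of minors with multiplicity. A one-variable count of this kind appears in [11].

**Lemma 8.** *Suppose the map is $(L_A,L_B)$-robust, and let $\mathcal W\subset\mathcal H$ have codimension $c\ge1$. For $f\in\mathcal E$, let $M(f):\mathcal F\to\mathcal H/\mathcal W$ be multiplication by $f$. If $f$ is uniform, then*
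$$\Pr\Big[\operatorname{rk}M(f)\le\frac c{16L_B}\Big]\le\min\big(q^{-1/2},\,q^{-c/(4L_A)}\big).$$

*Proof.* Let $\rho=\lceil c/(4L_B)\rceil$. Over $\overline{\mathbb F}_q$, let $X$ be the cone on which all $\rho\times\rho$ minors of $M(f)$ vanish.

Take an irreducible component $Y$ of $X$ and a point $f_0\in Y$ at which the rank $r$ is maximal. Then $r<c/(4L_B)$. Let $\mathcal E'$ be the Zariski tangent space to $Y$ at $f_0$, so that $\dim\mathcal E'\ge\dim Y$.

The minors of size $r+1$ vanish on $Y$, so their differentials vanish on $\mathcal E'$. This says that $M(f)$ maps $\mathcal F'=\ker M(f_0)$ into $\operatorname{im}M(f_0)$ for every $f\in\mathcal E'$. Thus $\mathcal E'\mathcal F'\subseteq\mathcal W+f_0\mathcal F$, and robustness gives
$$c-r\le L_A\operatorname{codim}Y+L_Br.$$
It follows that $k:=\operatorname{codim}X>c/(2L_A)$. In particular $k\ge1$.

Let $z_1,\dots,z_e$ be coordinates on $\mathcal E$ over $\mathbb F_q$. Take $k$ general linear combinations of the $\rho\times\rho$ minors. They define a cone of dimension $e-k$. Add $e-k$ general linear combinations of the polynomials $z_i^q-z_i$. Their top-degree forms cut this cone down to the origin, so the system has no zeros at infinity. By Bézout's theorem it has $\rho^kq^{e-k}$ zeros, counted with multiplicity.

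At an $\mathbb F_q$-point with $\operatorname{rk}M(f)\le\rho/4$, all these equations vanish, and each minor vanishes to order at least $\rho-\operatorname{rk}M(f)\ge3\rho/4$. The multiplicity of an isolated zero of $e$ equations in $e$ variables is at least the product of their orders of vanishing [15, Cor. 12.4]. The proportion of such points is therefore at most
$$\frac{\rho^kq^{e-k}}{(3\rho/4)^kq^e}=\Big(\frac4{3q}\Big)^k\le q^{-k/2}.\qquad∎$$

**Theorem 9.** *Suppose the map is $(L_A,L_B)$-robust and*
$$m\le n,\qquad mn\le\dim\mathcal H,\qquad m\ge200L_B\ln(mn),\qquad n\ge200L_A.$$
*Then there are $f_1,\dots,f_m\in\mathcal E$ and $g_1,\dots,g_n\in\mathcal F$ whose $mn$ products are linearly independent.*

*Proof.* Robustness passes to quotients of $\mathcal H$, so we may assume $\dim\mathcal H=mn$. Put $\gamma=1/(16L_B)$. The hypotheses imply $m\ge1000$ and $\gamma m\ge12\ln(mn)\ge60$.

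*Step 1: choosing the $f_i$.* Take them uniformly and independently, and write $f_{\mathbf v}=\sum v_if_i$. For $\varphi\in\mathcal H^*$, let $j(\varphi)$ be the rank of the bilinear form $(\mathbf v,g)\mapsto\varphi(f_{\mathbf v}g)$ on $\mathbb F_q^m\times\mathcal F$. Let $N_j$ be the number of nonzero $\varphi$ with $j(\varphi)=j$. We claim that, with positive probability,
$$N_0=0,\qquad N_j\le q^{j(n-4)}\quad(1\le j<m).\tag{4}$$

Fix a subspace $U\subseteq\mathbb F_q^m$ with basis $\mathbf v_1,\dots,\mathbf v_r$. The elements $f_{\mathbf v_i}$ are independent and uniform. Let $c_i$ be the codimension of $f_{\mathbf v_1}\mathcal F+\dots+f_{\mathbf v_i}\mathcal F$, with $c_0=mn$, and put $c(U)=c_r$. Call step $i$ *bad* if $c_i>(1-\gamma)c_{i-1}$. By Lemma 8, given the earlier steps, this has probability at most
$$\min\big(q^{-1/2},\,q^{-c_{i-1}/(4L_A)}\big).\tag{5}$$
In particular $\mathbb Ec_i\le(1-\gamma/4)\mathbb Ec_{i-1}$. Taking $U=\mathbb F_q^m$ gives
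$$\Pr[N_0>0]\le mn\,e^{-\gamma m/4}<1/4.$$

Now fix $1\le j<m$, and put
$$r=\min(m-j,\lfloor m/4\rfloor),\qquad t=j(n-r-6)\ge jn/2.$$
We have $mn\,e^{-\gamma r/2}\le t$. Indeed, if $r=\lfloor m/4\rfloor$, the left side is at most $1$. If $r=m-j$, then $1-x\ge e^{-2x}$ on $[0,\frac12]$ gives
$$\frac t{mn}=\Big(1-\frac rm\Big)\Big(1-\frac{r+6}n\Big)\ge e^{-16r/m}\ge e^{-\gamma r/2}.$$
So if $\dim U=r$ and $c(U)>t$, more than $r/2$ steps are bad, and each starts from codimension above $jn/2$. By (5), each such step has conditional probability at most $q^{-25j}$. Hence
$$\Pr[c(U)>t]\le2^rq^{-12rj}.$$

The space $\mathbb F_q^{j+r}\times\{0\}$ has at most $4q^{jr}\le q^{j(r+2)}$ subspaces of dimension $r$. Except with probability $q^{-8j}$, they all satisfy $c(U)\le t$. Every $\varphi$ with $j(\varphi)=j$ has one of these subspaces in the left kernel of its form, and each $U$ accounts for at most $q^{c(U)}$ functionals. In that event,
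$$N_j\le q^{j(r+2)+t}=q^{j(n-4)}.$$
Since $\frac14+\sum_{j\ge1}q^{-8j}<1$, we can fix the $f_i$ so that (4) holds.

*Step 2: choosing $g_1,\dots,g_{n-1}$.* Take them uniformly and independently. Let $\Phi\subseteq\mathcal H^*$ be the annihilator of all products $f_ig_s$ with $s<n$. A given $\varphi$ lies in $\Phi$ with probability $q^{-j(\varphi)(n-1)}$.

By (4), the expected number of nonzero $\varphi\in\Phi$ with $j(\varphi)<m$ is at most $\sum_{j\ge1}q^{-3j}\le\frac17$. The expected number with $j(\varphi)=m$ is at most $q^m$. Since $\frac17+\frac23<1$, Markov's inequality provides a choice with none of the first kind and fewer than $\frac32q^m$ of the second. As $|\Phi|$ is a power of $q$, this forces $|\Phi|\le q^m$.

*Step 3: choosing $g_n$.* Every nonzero $\varphi\in\Phi$ has $j(\varphi)=m$. For uniform $g_n$, the expected number of these that annihilate all $f_ig_n$ is at most $(q^m-1)q^{-m}<1$. For some $g_n$ there are none. The $mn$ products then span $\mathcal H$, so they form a basis. ∎

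For multiplication in $\mathcal R$, robustness can be checked on exponents. Let $D_A,D_B,\Omega\subseteq\mathbb N_{<q}^\ell$, and write $\langle D\rangle$ for the span of the monomials with exponents in $D$. A **splitting rule** assigns to each $\mathbf u\in\Omega$ a random pair $(\mathbf a(\mathbf u),\mathbf b(\mathbf u))\in D_A\times D_B$ whose sum in $\mathbb N^\ell$ is $\mathbf u$. The **load** of $\mathbf a\in D_A$ is $\sum_{\mathbf u}\Pr[\mathbf a(\mathbf u)=\mathbf a]$. Loads on $D_B$ are defined in the same way.

**Proposition 10.** *Suppose a splitting rule has loads at most $L_A$ on $D_A$ and $L_B$ on $D_B$, where $L_A,L_B\ge1$. Then multiplication on $\langle D_A\rangle\times\langle D_B\rangle$, followed by deletion of the monomials outside $\Omega$, is an $(L_A,L_B)$-robust map to $\langle\Omega\rangle$.*

*Proof.* Exactly $\operatorname{codim}\mathcal E'$ elements of $D_A$ fail to be leading exponents of $\mathcal E'$, and similarly for $\mathcal F'$. So all but at most $L_A\operatorname{codim}\mathcal E'+L_B\operatorname{codim}\mathcal F'$ elements $\mathbf u\in\Omega$ are the sum of the leading exponents of some $f\in\mathcal E'$ and $g\in\mathcal F'$. Reduction modulo $x_i^q-x_i$ only lowers monomials, so $\mathbf u$ is the leading exponent of $fg$, also after the deletion. Elements with distinct leading exponents are independent. ∎

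### 4.2 Optimal solution when $q=2$

**Theorem 11.** *Let $q=2$, $\ell\ge2$, $m,n\ge\ell^{24\ln\ell}$ and $mn\le2^\ell$. Then Problem 1 has a solution with footprint exactly $\xi$. If moreover $mn=\dim\operatorname{RM}(d,\ell)$, the products $f_ig_j$ can be taken to form a basis of $\operatorname{RM}(d,\ell)$.*

*Proof.* The hypotheses force $\ell>1000$. Let $d$ be minimal with $\sum_{u\le d}\binom\ell u\ge mn$. Then $\xi=2^{\ell-d}$, and minimality gives $\binom\ell u\le\ell mn$ for all $u\le d$.

Put $\tau=\ln m/\ln(mn)\le\frac12$. Let $\Omega$, $D_A$ and $D_B$ consist of the vectors of weight at most $d$, $\lfloor\tau d\rfloor$ and $\lceil(1-\tau)d\rceil$, respectively. Then $\langle D_A\rangle\langle D_B\rangle\subseteq\operatorname{RM}(d,\ell)$.

Split a vector of weight $u$ by giving a uniformly chosen set of $\lfloor\tau u\rfloor$ of its ones to $\mathbf a$, and the rest to $\mathbf b$. By symmetry, the vectors of weight $u$ contribute at most $\binom\ell u/\binom\ell v$ to any load, where $v$ is the weight of the relevant part. Here $|v-\nu u|\le1$, with $\nu=\tau$ for $D_A$ and $\nu=1-\tau$ for $D_B$.

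The function $-(1-x)\ln(1-x)$ is concave and vanishes at $0$. Therefore
$$h(\nu x)\ge\nu h(x)+\nu x\ln(1/\nu)\ge\nu h(x)+\tau x/2.$$
Moving the argument by at most $1/\ell$ changes $\ell h$ by at most $\ell h(1/\ell)\le\ln(e\ell)$. From (1) we obtain $\binom\ell v\ge\ell^{-2}\binom\ell u^\nu e^{\tau u/2}$, that is,
$$\frac{\binom\ell u}{\binom\ell v}\le\ell^2(mn)^{1-\nu}\left[\bigg(\frac{\binom\ell u}{mn}\bigg)^{1-\nu}e^{-\tau u/2}\right].$$

If $\binom\ell u\le\sqrt{mn}$, the bracket is at most $m^{-1/2}\le\ell^{-5}$. Otherwise $\ell^u>\sqrt{mn}$, so $\tau u/2\ge\ln m/(4\ln\ell)\ge6\ln\ell$, and the bracket is again at most $\ell^{-5}$.

Summing over $u$, the loads are at most $L_A=2n/\ell^2$ and $L_B=2m/\ell^2$. Since $\ln(mn)\le\ell$ and $\ell>1000$, Proposition 10 and Theorem 9 give $mn$ independent products in $\operatorname{RM}(d,\ell)$. Their footprint is at least $\xi$, and Proposition 2 gives equality. ∎

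**Remark 12.** The answers of the workers are, entry by entry, Reed–Muller codewords, so any decoder for these codes applies. Suppose for example that $mn/2^\ell\to R\in(0,1)$ in Theorem 11. The ambient codes then have rate tending to $R$, and they achieve capacity under block erasure decoding [16]. Hence the same solution recovers $AB$ with probability tending to $1$ when workers straggle independently with any fixed probability below $1-R$.

### 4.3 Other small fields

For $q>2$, the footprint of a product is harder to control. We separate the variables as in [1], but let the two factors exchange the powers $x_i^{q-1}$.

**Theorem 13.** *Fix $q$ and $\theta>0$. For all large $\ell$, if $m,n\ge q^{\theta\ell}$ and $mn\le q^{(1-\theta)\ell}$, then Problem 1 has a solution with footprint at least $\xi/q^2$.*

*Proof.* Let $\psi(a)=\ln\frac q{q-a}$ and $\Psi(\mathbf u)=\sum\psi(u_i)$. Then $\operatorname{Hyp}(\xi)=\{\Psi\le T\}$, where $T=\ln(q^\ell/\xi)$ is the least level at which this set has at least $mn$ elements.

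Take the distribution $\mu(a)\propto e^{-\lambda\psi(a)}$ on $\mathbb N_{<q}$, with $\lambda>0$ chosen so that $\ell H(\mu)=\ln(mn)$. The hypotheses keep $\lambda$ in a compact subset of $(0,\infty)$. With $T_0=\ell\,\mathbb E_\mu\psi$, the product distribution is
$$\mu^\ell(\mathbf u)=e^{-\lambda(\Psi(\mathbf u)-T_0)}/(mn).$$
By the Berry–Esseen theorem, the event $\sqrt\ell\le\Psi-T_0\le2\sqrt\ell$ has probability bounded away from $0$, so it contains more than $mn$ vectors. Thus $T\le T_0+2\sqrt\ell$, and every element of $\operatorname{Hyp}(\xi)$ has probability at least $e^{-O(\sqrt\ell)}/(mn)$.

Partition the coordinates into $I$ and $J$, with $|I|=\lfloor\ell\ln m/\ln(mn)\rfloor$. Call a vector *typical* if, in each part, the number of occurrences of each symbol is within $\ell^{4/5}$ of its mean. By Hoeffding's inequality, the atypical vectors have total probability at most $4qe^{-2\ell^{3/5}}$. So only $o(mn)$ elements of $\operatorname{Hyp}(\xi)$ are atypical.

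Let $\Omega$ be the set of vectors obtained from a typical element of $\operatorname{Hyp}(\xi)$ by changing one $0$ to $q-1$. On $\Omega$ we have $\Psi\le T+\ln q$. Since $\mu(0)/\mu(q-1)=q^\lambda$, double counting gives $|\Omega|\ge(q^\lambda-o(1))mn$. Also $|\Omega|\le\ell\,|\operatorname{Hyp}(\xi)|$. Hence
$$mn\le|\Omega|\le mn\,e^{O(\sqrt\ell)}.$$

To split $\mathbf u\in\Omega$, start with $\mathbf a=\mathbf u_I$ and $\mathbf b=\mathbf u_J$, extended by zeros. Among the entries equal to $q-1$, move $k=\lfloor\ell^{5/6}\rfloor$ uniformly chosen ones in $I$ from $\mathbf a$ to $\mathbf b$. Likewise move $k'$ of those in $J$ from $\mathbf b$ to $\mathbf a$, where $k'$ is determined by
$$T_A-\ln q<\Psi(\mathbf a)\le T_A,\qquad T_A:=|I|\,\mathbb E_\mu\psi.$$
Typicality gives $k'=k+O(\ell^{4/5})$, so enough entries are available. Moreover $\Psi(\mathbf b)\le T+2\ln q-T_A$.

Let $D_A,D_B$ be the sets of vectors that arise. For any $\mathbf a\in D_A$ and $\mathbf b\in D_B$, and each $i$, one of $a_i,b_i$ lies in $\{0,q-1\}$. Since $\psi$ is largest at $q-1$, the reduced exponent of $x^{\mathbf a}x^{\mathbf b}$ has $\Psi$-value at most $\Psi(\mathbf a)+\Psi(\mathbf b)\le T+2\ln q$. Therefore
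$$\langle D_A\rangle\langle D_B\rangle\subseteq\langle\operatorname{Hyp}(\xi/q^2)\rangle.$$

The rule is invariant under permutations within $I$ and within $J$. So the load of $\mathbf a$ is at most $|\Omega|$ divided by the size of its orbit. By Stirling's formula, that size is at least
$$e^{|I|H(\mu)-O(k)}\binom{|J|}{k'}\ge m\,e^{ck\ln\ell}$$
for a constant $c>0$. For large $\ell$, the loads on $D_A$ are thus at most $ne^{-k}$. In the same way, those on $D_B$ are at most $me^{-k}$. Proposition 10 and Theorem 9 finish the proof. ∎

### 4.4 Algebraic geometry codes

Let $X$ be a smooth, projective, geometrically irreducible curve of genus $\mathfrak g$ over $\mathbb F_q$. Place the workers at rational points outside the support of a divisor $G$. If the products $f_ig_j$ are independent and lie in $\mathcal L(G)$, any $\deg G+1$ answers suffice. For $mn>\mathfrak g$, Riemann–Roch shows that this designed threshold is at least $mn+\mathfrak g$.

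**Theorem 14.** *Suppose $2\le m\le n$, $mn\ge6\mathfrak g$ and $m\ge2400\ln(mn)$. There is a divisor $G$ of degree $mn+\mathfrak g-1$, with no rational point in its support, such that $\mathcal L(G)$ has a basis $\{f_ig_j\}$ whose factors are regular at all rational points. If $X$ has at least $mn+\mathfrak g$ rational points, this gives the optimal designed threshold $mn+\mathfrak g$.*

*Proof.* Put $r_0=\lfloor mn/12\rfloor$. By Schmidt's theorem and weak approximation, there are divisors avoiding the rational points with
$$\deg G_1=2\mathfrak g+r_0,\qquad\deg G_2=mn-\mathfrak g-1-r_0.$$
Let $G=G_1+G_2$. Then $\dim\mathcal L(G)=mn$ and $\deg(G_2-G_1)\ge2\mathfrak g-1$. By Theorem 9, it suffices to show that $\mathcal L(G_1)\times\mathcal L(G_2)\to\mathcal L(G)$ is $(12,12)$-robust.

Work over $\overline{\mathbb F}_q$, and let the codimensions of $\mathcal E'$ and $\mathcal F'$ sum to $r$. If $r>r_0$, then $12r>mn$ and the required inequality holds. Assume $r\le r_0$, and let $\varphi\in\mathcal L(G)^*$ annihilate $\mathcal E'\mathcal F'$.

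The form $(f,g)\mapsto\varphi(fg)$ has rank at most $r$. Its left kernel $U\subseteq\mathcal L(G_1)$ therefore has codimension at most $r$ and dimension greater than $\mathfrak g$. Let $Z$ be the base divisor of $U$. Since $U\subseteq\mathcal L(G_1-Z)$, the divisor $G_1-Z$ is nonspecial, and so $\deg Z\le r$.

Two general elements of $U$ generate $\mathcal O(G_1-Z)$. As in Castelnuovo's pencil trick, they give an exact sequence
$$0\to\mathcal O(G_2-G_1+Z)\to\mathcal O(G_2)^2\to\mathcal O(G-Z)\to0.$$
The first sheaf has degree at least $2\mathfrak g-1$, so its $H^1$ vanishes. Thus $U\mathcal L(G_2)=\mathcal L(G-Z)$, and $\varphi$ annihilates this space. We may enlarge $Z$ to have degree exactly $r$.

As $Z$ varies over the effective divisors of degree $r$, the annihilators of $\mathcal L(G-Z)$ form a vector bundle of rank $r$ over the $r$-th symmetric power of $X$. Their union has dimension at most $2r$ and contains the annihilator of $\mathcal E'\mathcal F'$. Hence $\operatorname{codim}(\mathcal E'\mathcal F')\le2r$. ∎
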